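\documentclass{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{question}[theorem]{Question}

\newcommand{\D}{\mathcal D}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}

\title{\textbf{Sharp Bounds for Greedy Algorithms with Monotone Relaxation at Interior Targets in Euclidean Spaces}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berná and García showed that the Power--Relaxed Greedy Algorithm with exponent greater than $1$ can fail to converge. Their target lies on the boundary of $A_1(\D)$, and the product $P=\prod_m(1-\gamma_m)$ formed from the relaxation parameters is positive. We study targets in $\theta A_1(\D)$, $0<\theta<1$, for dictionaries of unit vectors in $\R^d$, $d\ge2$. For relaxed greedy algorithms whose error never increases, we prove that the worst-case threshold on $P$ for convergence is exactly
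$(1+\theta)/\bigl(1+\theta(2/(1-\theta))^{d-1}\bigr)$.
Letting the error increase gains at most one power of $1-\theta$ as $\theta\to1$. For exact line search and $\theta\ge1/2$, we show that the worst-case sum of the squared errors has order $d\ln(2/(1-\theta))$. In the same setting, for fixed $\theta$, $\alpha>1$ and small $\delta>0$, the first step $m$ with error at most $\delta(m+1)^{-\alpha/2}$ is $\exp(\Theta(\alpha^d))$ in the worst case.
\end{abstract}

\section{Introduction}
A relaxed greedy algorithm approximates a vector by repeating two operations: it finds the atom of a dictionary that is best aligned with the residual, and it moves the approximant a fraction of the way towards that atom. This fraction is the relaxation parameter. DeVore and Temlyakov \cite{DT} took it to be $1/m$ at step $m$, and García \cite{G} considered the powers $1/m^\alpha$. In optimization, the same scheme is the Frank--Wolfe method \cite{FW} applied to a squared distance.

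Berná and García \cite{BG} proved that for $\alpha>1$ the approximants may stay away from the target, and Berná \cite{B} extended their example to coherent pairs of atoms. In both papers, summable parameters confine the approximants to a smaller copy of the convex hull of the dictionary, while the target sits on the boundary of the hull. This argument does not use the way in which the later atoms are selected, and it gives only a mild restriction for a target in the interior.

We show that greedy selection creates a second obstruction. It is absent in the plane, appears in dimension three, and grows exponentially with the dimension. We compute its exact size for algorithms whose error never increases, and we show that most of it survives for arbitrary parameters, even if these are chosen with full knowledge of the target.

The same examples show how far the estimate of \cite{BG} for exact line search can be improved. At interior targets in finite dimension, line search converges geometrically \cite{GM,BT}, but the ratio depends on the inradius of the hull and has no uniform bound below $1$. The familiar lower bounds use solutions on the boundary \cite{CC,W,H}, or a dimension comparable to the number of steps \cite{J,BG}. For interior targets we obtain upper bounds that hold for all dictionaries in a given dimension, together with examples that match them.

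The paper is organized in the following way. Section \ref{notation} contains the definitions and the statements. In Section \ref{positive} we prove the positive half of Theorem \ref{main} by means of a continuous flow. In Section \ref{negative} we construct the examples that give its negative half and Theorem \ref{arbitrary}. Section \ref{crga} is devoted to exact line search.

\section{Notation and main results}\label{notation}
We work in $\R^d$, $d\ge2$, with the Euclidean norm. A \emph{dictionary} is a closed set $\D=-\D$ of unit vectors, called \emph{atoms}, that spans $\R^d$. Closedness ensures that greedy atoms exist. The class $A_1(\D)$ is the convex hull of $\D$, and the \emph{atomic norm} of $f$ is the least $t\ge0$ with $f\in tA_1(\D)$. We write
\[
N(w):=\max_{g\in\D}\ip wg,\qquad \sigma:=\min_{\|w\|=1}N(w)>0 .
\]
Throughout, $0<\theta<1$ and $\eta:=1-\theta$.

\subsection{The RGA, the PRGA and the CRGA}
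A \emph{run} for a target $f\in A_1(\D)$ starts from $f_0:=0$, $r_0:=f$, and for $m\ge1$ satisfies
\[
g_m\in\D,\quad \ip{r_{m-1}}{g_m}=N(r_{m-1}),\qquad
f_m=(1-\gamma_m)f_{m-1}+\gamma_mg_m,\qquad r_m=f-f_m .
\]
The parameters $\gamma_m\in[0,1]$ are arbitrary, and so is the resolution of ties. The run is \emph{monotone} if $\|r_m\|$ is nonincreasing. We set
\[
P_m:=\prod_{k=1}^m(1-\gamma_k),\qquad P:=\lim_{m\to\infty}P_m .
\]

\medskip
\noindent\textbf{Power--Relaxed Greedy Algorithm (PRGA).} Here $\gamma_1=\ip f{g_1}$ and $\gamma_m=m^{-\alpha}$ for $m\ge2$. The case $\alpha=1$ is the Relaxed Greedy Algorithm (RGA) of \cite{DT}.

\medskip
\noindent\textbf{Convex--Relaxed Greedy Algorithm (CRGA) with damping $\nu\in(0,1]$.} With $h_m:=g_m-f_{m-1}$, take
\[
\gamma_m=\nu\min\left\{1,\frac{\ip{r_{m-1}}{h_m}}{\|h_m\|^2}\right\},
\]
and take $\gamma_m=0$ if $r_{m-1}=0$. The case $\nu=1$ is exact line search, which is the CRGA of \cite{BG}. We mean this case unless damping is mentioned.

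\medskip
Our starting point is the following pair of results.

\begin{theorem}[\cite{BG}]\label{known}
For every $\alpha>1$ there are a dictionary in $\R^2$ and $f\in A_1(\D)$ for which the PRGA has $\inf_m\|r_m\|>0$. For every dictionary and every $f\in A_1(\D)$, the CRGA satisfies $\|r_m\|\le2/\sqrt{m+4}$.
\end{theorem}

\subsection{The amount of relaxation needed for convergence}
The first assertion rests on the inclusion $f_m\in(1-P_m)A_1(\D)$. For a target of atomic norm $\theta$, this inclusion shows that convergence requires $P\le1-\theta$.

\begin{question}
Is this the only obstruction? If not, how small must $P$ be in order to reach every $f\in\theta A_1(\D)$, for every dictionary in $\R^d$?
\end{question}

For monotone runs the answer is the number
\[
\Pi_d(\theta):=\frac{1+\theta}{1+\theta\bigl(\frac{2}{1-\theta}\bigr)^{d-1}} .
\]

\begin{theorem}\label{main}
Let $d\ge2$ and $0<\theta<1$.
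\begin{enumerate}
\item Let $\kappa<\Pi_d(\theta)$ and let $\D$ be a dictionary in $\R^d$. There is $\nu_0=\nu_0(\D,\theta,\kappa)>0$ such that, for every $f\in\theta A_1(\D)$, every run of the CRGA with damping $\nu\le\nu_0$ is monotone, converges to $f$, and has $P>\kappa$.
\item Let $\kappa>\Pi_d(\theta)$. There are a dictionary of $2^d$ atoms in $\R^d$ and a combination $f\in\theta A_1(\D)$ of two atoms such that every monotone run with $P\ge\kappa$ has $\inf_m\|r_m\|>0$.
\end{enumerate}
\end{theorem}

Since $\Pi_2(\theta)=1-\theta$, the obstruction of \cite{BG} gives the exact threshold in the plane. It does so in no higher dimension: for $\theta=1/2$ and $d=2,3,4,5$, the thresholds are $1/2$, $1/6$, $1/22$ and $1/86$. Without monotonicity we prove the following.

\begin{theorem}\label{arbitrary}
Let $d\ge3$ and $124/125<\theta<1$. There are a dictionary in $\R^d$ and $f\in\theta A_1(\D)$, with $\|f\|\le1/2$, such that every run with
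\[
P\ge\bigl(125(1-\theta)\bigr)^{d-2}
\]
has $\inf_m\|r_m\|>0$.
\end{theorem}

As $\Pi_d(\theta)\ge((1-\theta)/2)^{d-1}$, steps that increase the error can save at most one power of $1-\theta$. We do not determine whether they do. On the target of Theorem \ref{arbitrary}, the PRGA has $P\ge\frac12\prod_{k\ge2}(1-k^{-\alpha})$. Hence, for one fixed $\theta$ in the stated range, it fails for each $\alpha>1$ once $d$ is large enough.

\subsection{The CRGA at interior targets}
The bound $2/\sqrt{m+4}$ just fails to be square summable. At interior targets the errors are square summable uniformly over all dictionaries in $\R^d$, and we find the order of the sum in both $d$ and $\theta$.

\begin{theorem}\label{squares}
For every dictionary in $\R^d$ and every $f\in\theta A_1(\D)$, the CRGA satisfies
\[
\sum_{m\ge0}\|r_m\|^2\le4\sum_{m\ge1}\gamma_m\le8d\ln\Bigl(1+\frac6{1-\theta}\Bigr).
\]
If $\theta\ge1/2$, there are a dictionary in $\R^d$ and $f\in\theta A_1(\D)$ for which every run of the CRGA has
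\[
\sum_{m\ge0}\|r_m\|^2\ge\frac{d-1}{4000}\,\ln\frac2{1-\theta}.
\]
\end{theorem}

The question of \cite{G} answered in \cite{BG} concerned errors of size $m^{-\alpha/2}$ with $\alpha>1$. At an interior target, the CRGA reaches this level at some step, after a time that is bounded independently of the dictionary. That time can be doubly exponential in the dimension.

\begin{theorem}\label{waiting}
Let $\alpha>1$ and $\delta>0$. For a run of the CRGA, let $m^*$ be the first $m\ge0$ with $\|r_m\|\le\delta(m+1)^{-\alpha/2}$. There is $C=C(\alpha,\theta,\delta)$ such that
\[
m^*\le\exp(C\alpha^d)
\]
for every $d\ge2$, every dictionary in $\R^d$ and every $f\in\theta A_1(\D)$. If $\theta\ge1/2$, there is $\delta_0(\alpha,\theta)>0$ such that, for $\delta\le\delta_0$ and every $d\ge2$, some dictionary in $\R^d$ and some $f\in\theta A_1(\D)$ give
\[
m^*\ge\exp(\alpha^{d-2})
\]
for every run of the CRGA.
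\end{theorem}

\section{Proof of the first part of Theorem \ref{main}}\label{positive}
We write $E_m:=\|r_m\|$ and, when $r_m\ne0$, $H_m:=N(r_m)/E_m\ge\sigma$. We begin with a form of the usual one-step estimate for line search (compare \cite{GM,BT,BG}).

\begin{lemma}\label{onestep}
Let $f\in\theta A_1(\D)$. The CRGA with damping $\nu$ is monotone and converges to $f$. Whenever $r_{m-1}\ne0$,
\begin{equation}\label{gamma}
\frac\nu4E_{m-1}(E_{m-1}+\eta H_{m-1})\le\gamma_m\le\frac{2(E_{m-1}-E_m)}{E_{m-1}+\eta H_{m-1}},
\end{equation}
and consequently
\begin{equation}\label{contraction}
E_m\le\Bigl(1-\frac{\nu\eta^2H_{m-1}^2}{8}\Bigr)E_{m-1}.
\end{equation}
\end{lemma}

\begin{proof}
Since $\ip{r_{m-1}}f\le\theta N(r_{m-1})$,
\[
\Delta:=\ip{r_{m-1}}{h_m}=E_{m-1}^2+\ip{r_{m-1}}{g_m-f}\ge E_{m-1}(E_{m-1}+\eta H_{m-1})>0 .
\]
From $\gamma_m\|h_m\|^2\le\Delta$ we get
\begin{equation}\label{descent}
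E_{m-1}^2-E_m^2=2\gamma_m\Delta-\gamma_m^2\|h_m\|^2\ge\gamma_m\Delta\ge\gamma_m^2\|h_m\|^2 .
\end{equation}
Thus the run is monotone. The left side is at most $2E_{m-1}(E_{m-1}-E_m)$, which gives the upper bound in \eqref{gamma}. As $E_{m-1}\le1$ and $\|h_m\|\le2$, we have $\Delta\le2$ and $\gamma_m\ge\nu\Delta/4$, which gives the lower bound. The two bounds imply \eqref{contraction}, and convergence follows from $H_{m-1}\ge\sigma$.
\end{proof}

If $P_m>0$, put $t_m:=1/P_m-1$ and $w_m:=r_m/P_m$. Then $w_0=f$ and
\begin{equation}\label{euler}
w_m=w_{m-1}+(t_m-t_{m-1})(f-g_m).
\end{equation}
This rescaling is familiar from the equivalence between herding and the Frank--Wolfe method \cite{BLO}. It leads to the \emph{flow} of the pair $(\D,f)$:
\begin{equation}\label{flow}
w(0)=f,\qquad w'(t)=f-g(t),\qquad g(t)\in\partial N(w(t))\quad\text{for a.e. }t>0 .
\end{equation}
Here $\partial N(w)$ is the convex hull of the atoms $g$ with $\ip wg=N(w)$. For a finite convex function $J$ on $\R^d$, the inclusion $-w'\in\partial J(w)$ has a unique Lipschitz solution on $[0,\infty)$ for each initial value \cite[Theorem 3.1]{Br}. We apply this with $J(w)=N(w)-\ip wf$.

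Define $B(t):=\theta+(1+\theta)t$, and define $S_n=S_n(\theta)$ by
\begin{equation}\label{recursion}
S_0:=0,\qquad S_{n+1}:=S_n+\frac{B(S_n)}{1-\theta}=\frac{2S_n+\theta}{1-\theta}.
\end{equation}
Then $B(S_n)=\theta(2/\eta)^n$, and therefore $\Pi_d(\theta)=1/(1+S_{d-1})$.

\begin{proposition}\label{extinction}
If $\D$ is a dictionary in $\R^d$, $d\ge2$, and $f\in\theta A_1(\D)$, then $w(t)=0$ for all $t\ge S_{d-1}$.
\end{proposition}

\begin{proof}
Let $T$ be the first zero of $w$. Almost everywhere,
\[
\tfrac12(\|w\|^2)'=\ip wf-N(w)\le-\eta\sigma\|w\| .
\]
Hence $\|w\|$ is nonincreasing, and
\begin{equation}\label{finish}
T\le t+\frac{\|w(t)\|}{\eta\sigma}\qquad(t\ge0).
\end{equation}
This is the standard extinction estimate for flows of homogeneous functionals (see \cite{BBCN}). We remove its dependence on $\sigma$ by induction on $d$. The delicate point is that the planar case relies on the atoms having equal norms, and orthogonal projections destroy this property.

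\medskip
\noindent\emph{Step 1: the plane.} If $f=\lambda a$ with $a\in\D$ and $0\le\lambda\le\theta$, then $w(t)=\max\{\lambda-(1-\lambda)t,0\}\,a$, so $T\le\theta/\eta=S_1$. Otherwise the direction of $f$ lies in an open arc without atoms, of length less than $\pi$, whose endpoints $a,b$ are atoms. The segment $[a,b]$ is a side of $A_1(\D)$, so we may write $f=\lambda_1a+\lambda_2b$ with $\lambda_1\ge\lambda_2>0$ and $\lambda_1+\lambda_2\le\theta$.

At $w=xa+yb$ with $x\ge y\ge0$, the atom $a$ is greedy, and so is $b$ if $x=y$. We therefore solve \eqref{flow} by taking $g=a$ until $x=y$, then
\[
g=\tfrac12(1+\lambda_1-\lambda_2)a+\tfrac12(1-\lambda_1+\lambda_2)b
\]
until $x=y=0$, and $g=f$ afterwards. In the first two stages $(x+y)'=\lambda_1+\lambda_2-1$. By uniqueness, $T\le S_1$.

\medskip
\noindent\emph{Step 2: a dictionary in one dimension less.} Let $d\ge3$. If $\sigma\ge1/3$, then \eqref{finish} with $t=0$ gives $T\le3S_1\le S_2\le S_{d-1}$. So assume that $\sigma<1/3$, and put $\rho:=\sqrt{1-\sigma^2}$. Then $\sigma/\rho\le1/\sqrt8$.

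Choose a unit vector $e$ with $N(e)=\sigma$. For $a\in\D$, let
\[
y_a:=\ip ae\in[-\sigma,\sigma],\qquad c_a:=\sqrt{1-y_a^2},\qquad a^*:=\frac{\rho}{c_a}(a-y_ae).
\]
The vectors $a^*/\rho$ form a dictionary in $e^\perp$. For $|y|\le\sigma$ we have
\begin{equation}\label{sag}
0\le\sqrt{1-y^2}-\rho\le\frac{\sigma^2-y^2}{2\rho}\le\frac{\sigma-|y|}{\sqrt8}.
\end{equation}
The difference $a-a^*$ is the sum of $y_ae$ and a vector of length $c_a-\rho$. Hence, for every $z\in\R^d$,
\begin{equation}\label{psi}
|\ip z{a-a^*}|\le|y_a||\ip ze|+(\sigma-|y_a|)\frac{\|z\|}{\sqrt8}\le\sigma\psi(z),
\qquad \psi(z):=\max\Bigl\{|\ip ze|,\frac{\|z\|}{\sqrt8}\Bigr\}.
\end{equation}
In particular, $\|a-a^*\|\le\sigma$.

Write $f/\theta$ as a convex combination of atoms, and define $f^*/\theta$ by replacing each atom $a$ by $a^*$. Let $w^*$ be the flow in $e^\perp$ for the set $\{a^*:a\in\D\}$ and the target $f^*$, with $(w^*)'=f^*-g^*$. Put $S:=S_{d-2}$. The induction hypothesis, applied to $w^*/\rho$, gives $w^*(S)=0$. Since $\|w^*\|$ is nonincreasing and $\|(w^*)'\|\le(1+\theta)\rho$,
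\begin{equation}\label{wstar}
\|w^*(t)\|\le\rho\min\{\theta,(1+\theta)(S-t)\}\qquad(0\le t\le S).
\end{equation}

\medskip
\noindent\emph{Step 3: comparison of the flows.} Let $z:=w-w^*$, so that $\|z(0)\|\le\theta\sigma$, and set
\[
y(t):=\ip{g(t)}e,\qquad \mu(t):=\frac{\sigma^2-y(t)^2}{2\sigma},\qquad M(t):=\int_0^t\mu .
\]
Note that $0\le\mu\le\min\{\sigma/2,\sigma-|y|\}$.

Fix $t\le S$ at which both flow equations hold, and let $N^*:=\max_a\ip{w^*}{a^*}\in[0,\rho\|w^*\|]$. The vector $g^*$ is a convex combination of vectors $a^*$ attaining $N^*$. Let $\hat g\in A_1(\D)$ be the same combination of the corresponding atoms $a$. Since $\ip{w^*}a=(c_a/\rho)\ip{w^*}{a^*}$ for every atom, we have
\[
\ip{w^*}{\hat g}\ge N^*,\qquad \ip{w^*}{g}\le\frac{\sqrt{1-y^2}}{\rho}N^* ,
\]
where the second inequality uses the concavity of $y\mapsto\sqrt{1-y^2}$. Also $\ip w{\hat g-g}\le0$. By \eqref{sag},
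\[
\ip z{\hat g-g}\le\ip{w^*}{g-\hat g}\le\bigl(\sqrt{1-y^2}-\rho\bigr)\|w^*\|\le\frac{\sigma\mu}{\rho}\|w^*\| .
\]
Now $z'=(f-f^*)-(\hat g-g^*)+(\hat g-g)$, so \eqref{psi} and \eqref{wstar} give
\begin{equation}\label{key}
\tfrac12(\|z\|^2)'\le(1+\theta)\sigma\psi(z)+\sigma\mu\min\{\theta,(1+\theta)(S-t)\}.
\end{equation}

\medskip
\noindent\emph{Step 4: the last term cancels.} At almost every time with $\|z\|\ge\sqrt2\,\sigma B(t)$, we have $\|z\|\ge\sqrt2\,\sigma\theta$, and \eqref{key} yields
\[
\|z\|'\le(1+\theta)\sigma+\frac{\sigma}{\sqrt8}<\sqrt2\,\sigma B'(t).
\]
Therefore $\|z\|\le\sqrt2\,\sigma B$ on $[0,S]$. Since $M(t)\le\sigma t/2\le\sigma B(t)/2$, it follows that $\|z\|/\sqrt8\le\sigma B-M$. Moreover,
\[
|\ip{z(t)}e|=|\ip{w(t)}e|\le(1+t)\theta\sigma+\int_0^t|y|\le\sigma B(t)-M(t).
\]
Thus $\psi(z)\le\sigma B-M$. Integrating \eqref{key} and using $\int_0^S\mu(t)(S-t)\,dt=\int_0^SM$, we obtain
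\[
\tfrac12\|z(S)\|^2\le\tfrac12\theta^2\sigma^2+(1+\theta)\sigma^2\int_0^SB=\tfrac12\sigma^2B(S)^2 .
\]
Finally, $z(S)=w(S)$, and \eqref{finish} gives $T\le S+B(S)/\eta=S_{d-1}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(1)]
By Lemma \ref{onestep}, only the bound on $P$ remains. Let $\nu\le1/2$ and $S:=S_{d-1}$. If $t_m\le S$ for all $m$, then $P\ge\Pi_d(\theta)$. Otherwise, let $k$ be the first index with $t_k>S$. For $m\le k$,
\[
t_m-t_{m-1}=\frac{\gamma_m}{1-\gamma_m}(1+t_{m-1})\le\tau:=2\nu(1+S).
\]
Let $\tilde w$ be the piecewise linear function with $\tilde w(t_m)=w_m$. For almost every $t\in(t_{m-1},t_m)$, the greedy property of $g_m$ and of $g(t)$ gives $\ip{w_{m-1}-w(t)}{g(t)-g_m}\le0$. By \eqref{euler} and \eqref{flow},
\[
\tfrac12(\|\tilde w-w\|^2)'=\ip{\tilde w-w}{g(t)-g_m}\le\ip{\tilde w-w_{m-1}}{g(t)-g_m}\le4\tau .
\]
Since $w(t_k)=0$ by Proposition \ref{extinction}, we get $E_k^2\le\|w_k\|^2\le8\tau(S+\tau)$. By \eqref{gamma}, $\sum_{m>k}\gamma_m\le2E_k/(\eta\sigma)$. Hence
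\[
P\ge\frac1{1+S+\tau}\Bigl(1-\frac{2\sqrt{8\tau(S+\tau)}}{\eta\sigma}\Bigr),
\]
and the right side tends to $\Pi_d(\theta)$ as $\nu\to0$.
\end{proof}

\section{Proofs of the second part of Theorem \ref{main} and of Theorem \ref{arbitrary}}\label{negative}
We use a slightly sheared box whose sides have very different lengths. Until one coordinate has been corrected, the greedy rule pushes the next one away from the target. Deformed cubes are a classical source of slow examples \cite{KM}, and stretched ones were used for regularization paths in \cite{GJM}.

Let $n\ge1$ and $0<\eps\le1/10$. Choose scales with
\[
s_0=1,\qquad 0<s_j\le\eps^2s_{j-1}\quad(1\le j\le n),\qquad s_{n+1}=0 .
\]
In a space $V$ with orthonormal basis $e_1,\dots,e_n$, define
\[
a_1:=s_1e_1,\qquad a_j:=s_je_j-\frac{s_j^2}{\eps s_{j-1}}\,e_{j-1}\quad(2\le j\le n).
\]
Then $\|a_j-s_je_j\|\le\eps s_j$ and
\begin{equation}\label{gram}
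\sum_{i\ge j}\|a_i\|\le\tfrac32s_j,\qquad \ip{a_{j-1}}{a_j}=-\frac{s_j^2}{\eps},\qquad \ip{a_i}{a_j}=0\quad(|i-j|\ge2).
\end{equation}
For $b\in\{-1,1\}^n$, put $v_b:=\sum_jb_ja_j$ and $c_b:=\sqrt{1-\|v_b\|^2}$. We have $\|v_b\|\le\frac32\eps^2$ and $c_b\ge0.99$.

\begin{lemma}\label{gate}
Let $u$ and $p$ be orthogonal to $V$, with $\|u\|=1$ and $\|p\|\le\eps$. Let $r=\sum_iy_ia_i+p$ with all $|y_i|\le2$, and let $b$ maximize $\ip r{v_b+c_bu}$. If $2\le j\le n$ and $y_{j-1}>6\eps$, then $b_j=-1$.
\end{lemma}

\begin{proof}
By \eqref{gram},
\[
\ip r{a_j}<-6s_j^2+2\|a_j\|^2+2s_{j+1}^2/\eps<-3s_j^2 .
\]
Suppose that $b_j=1$, and let $b'$ be obtained by changing this sign. Since $c_b+c_{b'}\ge1$,
\[
|c_b-c_{b'}|\le\bigl|\|v_b\|^2-\|v_{b'}\|^2\bigr|\le4(s_j^2+s_{j+1}^2)/\eps\le5s_j^2/\eps .
\]
Replacing $b$ by $b'$ therefore increases the inner product by more than $6s_j^2-5s_j^2>0$, a contradiction.
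\end{proof}

In both examples below, the component of $f$ in $V$ is $\theta\sum_ja_j$, and each atom has component $v_b$ or $0$ in $V$. We denote by $x_{m,j}$ the coefficient of $a_j$ in $f_m$, so that
\[
r_m=\sum_j(\theta-x_{m,j})a_j+p_m,\qquad p_m\perp V .
\]
Then $x_{0,j}=0$, $|x_{m,j}|\le1$, and the deficit inequality of \cite{BG} holds in each coordinate:
\begin{equation}\label{deficit}
1-x_{m,j}\ge(1-x_{k,j})\prod_{k<i\le m}(1-\gamma_i)\qquad(k\le m).
\end{equation}
We always take $\eps$ so small that $\theta':=\theta-6\eps>0$.

\begin{proof}[Proof of Theorem \ref{main}(2)]
Let $n=d-1$, complete the basis of $V$ to an orthonormal basis of $\R^d$ with a vector $e_0$, and define
\begin{equation}\label{example}
\D:=\bigl\{v_b\pm c_be_0:\ b\in\{-1,1\}^n\bigr\},\qquad f:=\theta\sum_{j=1}^na_j .
\end{equation}
The vector $f/\theta$ is the midpoint of two atoms. Consider a monotone run with $P>0$ and $\inf_m\|r_m\|=0$. Then $\|p_m\|\le\|f\|\le\eps$ for all $m$.

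Let $m_j$ be the first $m$ with $x_{m,j}\ge\theta'$, which exists because the run converges, and put $m_0:=0$. By Lemma \ref{gate}, every atom selected at a step $m\le m_j$ has $b_{j+1}=-1$. Hence
\begin{equation}\label{pushed}
x_{m,j+1}=P_m-1\le0\qquad(m\le m_j,\ 0\le j<n).
\end{equation}
In particular $m_{j+1}>m_j$, and \eqref{deficit} gives
\[
1-\theta'\ge(2-P_{m_j})\frac{P_{m_{j+1}}}{P_{m_j}},
\qquad\text{that is,}\qquad
t_{m_{j+1}}\ge\frac{2t_{m_j}+\theta'}{1-\theta'} .
\]
Comparing with \eqref{recursion}, we find $t_{m_n}\ge S_n(\theta')$, so $P\le\Pi_d(\theta')$. It remains to choose $\eps$ so small that $\Pi_d(\theta')<\kappa$.
\end{proof}

A run that is not monotone can make $p_m$ large, and then Lemma \ref{gate} does not apply. We spend one more dimension to limit the weight that such steps can carry. For $p=(\xi_1,\xi_2)\in\R^2$, let
\[
\Psi(p):=\min\bigl\{\|p\|_\infty,\ 2\|p\|_\infty-22\min(|\xi_1|,|\xi_2|)\bigr\},\qquad \varphi:=(\tfrac14,\tfrac14).
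\]
The function $\Psi$ is positively homogeneous and is $24$-Lipschitz for $\|\cdot\|_\infty$. Let $\mathcal U:=\{\pm(1,0),\pm(0,1)\}$.

\begin{lemma}\label{potential}
Let $u\in\mathcal U$, $c\in[0.99,1]$ and $\gamma\ge0$. If $p=\lambda u+q$ with $q\perp u$ and $\|q\|\le\lambda/100$, then
\[
\Psi\bigl(p+\gamma(\varphi-cu)\bigr)\le\Psi(p)-\gamma/4 .
\]
\end{lemma}

\begin{proof}
We have $\Psi(p)=\lambda$. The coordinates of the new point have absolute values $X$ and $Y$, where $X=|\lambda-k\gamma|$ for some $k\in[0.74,1.25]$, and $|Y-\gamma/4|\le\lambda/100$.

If $\gamma\le\lambda$, both $X$ and $Y$ are at most $\lambda-\gamma/4$. Suppose that $\gamma>\lambda$, so that $X\le1.25\gamma$ and $0.24\gamma\le Y\le0.26\gamma$. If $X<\gamma/8$, then $\lambda>0.6\gamma$, and again $\max(X,Y)\le\lambda-\gamma/4$. If $X\ge\gamma/8$, the new value of $\Psi$ is at most $2.5\gamma-22\gamma/8=-\gamma/4$.
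\end{proof}

\begin{proof}[Proof of Theorem \ref{arbitrary}]
Let $n=d-2$ and write $\R^d=V\oplus\R^2$. Take $\eps\le10^{-4}$ so small that $\theta'>124/125$ and $(1-\theta')^n<125(1-\theta)^n$. Define
\[
\D:=\bigl\{v_b+c_bu:\ b\in\{-1,1\}^n,\ u\in\mathcal U\bigr\}\cup\bigl\{u\in\R^2:\|u\|=1\bigr\},
\qquad f:=\theta\sum_ja_j+\varphi .
\]
Since $\|\varphi/\theta\|_1<0.99$, the vector $f/\theta$ is a convex combination of the four atoms with $b=(1,\dots,1)$. Also $\|f\|\le1/2$. Consider a run with $P>0$ and $\inf_m\|r_m\|=0$.

\medskip
\noindent\emph{Step 1.} Call step $m$ \emph{free} if $\|p_{m-1}\|>\eps$ and $g_m$ has the form $v_b+c_bu$. By \eqref{gram}, $|\ip{r_{m-1}}{v_b}|\le5\eps^4$. At a free step, comparing $g_m$ with the atom $p_{m-1}/\|p_{m-1}\|$ therefore gives
\[
\ip{p_{m-1}}u\ge(1-5\eps^3)\|p_{m-1}\| .
\]
So Lemma \ref{potential} applies to $(1-\gamma_m)p_{m-1}$, and
\[
\Psi(p_m)\le(1-\gamma_m)\Psi(p_{m-1})-\gamma_m/4 .
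\]
At any other step, the Lipschitz bound gives $\Psi(p_m)\le(1-\gamma_m)\Psi(p_{m-1})+30\gamma_m$.

Let $\omega_m$ be the weight of the free steps in $f_m$. That is, $\omega_0=0$, and $\omega_m-(1-\gamma_m)\omega_{m-1}$ equals $\gamma_m$ at a free step and $0$ otherwise. The quantity $\Phi_m:=\Psi(p_m)+\frac{121}4\omega_m$ satisfies $\Phi_m\le(1-\gamma_m)\Phi_{m-1}+30\gamma_m$ at every step. Since $\Phi_0\le30$, we get $\Phi_m\le30$ for all $m$, and so
\begin{equation}\label{weight}
\|p_m\|\le\eps\quad\Longrightarrow\quad\omega_m\le\frac{120+96\eps}{121}\le\frac{124}{125}.
\end{equation}

\medskip
\noindent\emph{Step 2.} In this proof, let $m_j$ be the first $m$ with both $\|p_m\|\le\eps$ and $x_{m,j}\ge\theta'$. It exists because $\inf_m\|r_m\|=0$. Let $j<n$ and consider a step $m\le m_j$ that is not free. Either $g_m\in\R^2$, or $\|p_{m-1}\|\le\eps$ and hence $x_{m-1,j}<\theta'$. In both cases the coefficient of $a_{j+1}$ in $g_m$ is nonpositive, by Lemma \ref{gate} in the second case. Thus $x_{m,j+1}\le\omega_m$ for $m\le m_j$.

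By \eqref{weight}, it follows that $m_{j+1}>m_j$ and $1-x_{m_j,j+1}\ge1/125$. Now \eqref{deficit} gives $P_{m_{j+1}}\le125(1-\theta')P_{m_j}$, and also $P_{m_1}\le1-\theta'$. Therefore
\[
P\le125^{n-1}(1-\theta')^n<\bigl(125(1-\theta)\bigr)^n. \qedhere
\]
\end{proof}

\section{The Convex--Relaxed Greedy Algorithm}\label{crga}
Theorems \ref{squares} and \ref{waiting} follow from two lemmas. The first divides any run of the CRGA into at most $d$ blocks. Within a block, the error at its start plays the role of the inradius $\sigma$.

\begin{lemma}\label{blocks}
Let $0\ne f\in\theta A_1(\D)$. For every run of the CRGA there are indices $0=k_1\le k_2\le\dots\le k_{d+1}=\infty$ such that
\[
H_k\ge E_{k_j}/6\qquad\text{whenever }k_j\le k<k_{j+1}\text{ and }r_k\ne0 .
\]
\end{lemma}

\begin{proof}
All residuals belong to $2A_1(\D)$, so $|\ip{r_k}{r_l}|\le2E_lH_l$ whenever $r_l\ne0$. In particular $E_l\le2H_l$. Let $k_{j+1}$ be the first $k>k_j$ with $r_k\neq0$ and $H_k\le E_{k_j}/6$, or $\infty$ if there is none. The stated inequality then holds, and we must show that at most $d$ of these indices are finite.

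For finite indices we have $E_{k_{j+1}}\le E_{k_j}/3$. Hence, for $i<j$,
\[
\frac{|\ip{r_{k_i}}{r_{k_j}}|}{E_{k_i}E_{k_j}}\le\frac{2H_{k_j}}{E_{k_i}}\le\frac{E_{k_{j-1}}}{3E_{k_i}}\le3^{i-j}.
\]
The Gram matrix of finitely many of the unit vectors $r_{k_j}/E_{k_j}$ is thus strictly diagonally dominant. These vectors are linearly independent, so there are at most $d$ of them.
\end{proof}

The second lemma shows that, on the example \eqref{example}, the CRGA is delayed at each of the $n=d-1$ scales. Put $\Lambda:=\ln(2/\eta)$.

\begin{lemma}\label{phases}
Let $\theta\ge1/2$ and $\eps=\eta/1000$, and run the CRGA on \eqref{example}. Then
\begin{equation}\label{stepsquare}
\gamma_m^2\le4(E_{m-1}^2-E_m^2)\qquad(m\ge1),
\end{equation}
and the disjoint sets $I_j:=\{m\ge1:\ \eta s_j/8<E_{m-1}\le6s_j\}$ satisfy
\[
\sum_{m\in I_j}\gamma_m\ge\Lambda/6\qquad(1\le j\le n).
\]
\end{lemma}

\begin{proof}
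The sets are disjoint because $6\eps^2\le\eta/8$. Since $\|f_m\|\le2\|f\|\le3\eps^2$, we have $\|h_m\|\ge1/2$, and \eqref{stepsquare} follows from \eqref{descent}. In particular $\gamma_m\le3\eps^2$.

\medskip
\noindent\emph{Step 1.} Let $U_j:=\spn(e_0,\dots,e_j)$ for $0\le j\le n$. By \eqref{gram},
\begin{equation}\label{distances}
\dist(r_m,U_j)\le3s_{j+1},\qquad
\bigl|\dist(r_m,U_{j-1})-s_j|\theta-x_{m,j}|\bigr|\le\eps s_j\qquad(1\le j\le n).
\end{equation}
The set $A_1(\D)$ contains every vector $x_0e_0+\sum_ix_ia_i$ with $|x_0|\le1/2$ and $|x_i|\le1$. The matrix with columns $a_i/s_i$, $i\le j$, differs from the identity by at most $\eps$ in operator norm. Hence $A_1(\D)$ contains the ball of radius $s_j/2$ of $U_j$ centered at the origin. If $r_m\ne0$ and $\dist(r_m,U_j)\le E_m/2$, it follows that $H_m\ge s_j/4$. By \eqref{gamma},
\begin{equation}\label{cheap}
\dist(r_m,U_j)\le E_m/2\quad\Longrightarrow\quad\gamma_{m+1}\le\frac{8(E_m-E_{m+1})}{\eta s_j}\qquad(0\le j\le n).
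\end{equation}

\medskip
\noindent\emph{Step 2.} Let $l_j$ be the first $m$ with $E_m\le6s_j$. We claim that
\begin{equation}\label{behind}
x_{m,j}\le1/4\qquad(m\le l_j).
\end{equation}
This holds for $j=1$, since $l_1=0$. Assume it for some $j<n$, and let $m_j$ be the first $m$ with $x_{m,j}\ge\theta'$. Then $m_j>l_j$, so $E_{m_j}\le6s_j$. A coordinate changes by at most $2\gamma_m\le6\eps^2$ at step $m$, so $|\theta-x_{m_j,j}|\le6\eps$.

Put $\Gamma_m:=\sum_{m_j<k\le m}\gamma_k$. We show by induction on $m>m_j$ that $\Gamma_m\le\eps$ as long as $E_{m-1}>18\eps s_j$. Indeed, if $\Gamma_k\le\eps$ for $m_j\le k<m$, then \eqref{distances} gives $\dist(r_k,U_{j-1})\le9\eps s_j\le E_k/2$ for these $k$. Summing \eqref{cheap} with index $j-1$, we get
\[
\Gamma_m\le\frac{48s_j}{\eta s_{j-1}}\le\frac{48\eps^2}{\eta}\le\eps .
\]
Next, by \eqref{distances} and \eqref{cheap} with index $j$, the steps with $6s_{j+1}<E_{m-1}\le18\eps s_j$ have total size at most $144\eps/\eta$. Therefore $\Gamma_m\le\eps+0.144<1/4$ for $m_j<m\le l_{j+1}$. Together with \eqref{pushed} and \eqref{deficit}, this proves \eqref{behind} for $j+1$.

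\medskip
\noindent\emph{Step 3.} Let $l_j'$ be the first $m$ with $E_m\le\eta s_j/8$, so that $I_j=\{m:l_j<m\le l_j'\}$. By \eqref{distances}, $1-x_{l_j',j}\le\eta+\eta/8+\eps\le8\eta/7$. By \eqref{behind} and \eqref{deficit},
\[
\prod_{m\in I_j}(1-\gamma_m)\le\frac{32\eta}{21}.
\]
Since $-\ln(1-\gamma_m)\le1.01\gamma_m$ and $\Lambda\ge\ln4$, we conclude that
\[
\sum_{m\in I_j}\gamma_m\ge\frac{\Lambda-\ln(64/21)}{1.01}\ge\frac\Lambda6. \qedhere
\]
\end{proof}

The lower bounds now come from playing $\sum\gamma_m$ against $\sum\gamma_m^2$, an idea that goes back to the analysis of zigzagging in \cite{CC,W}.

\begin{proof}[Proof of Theorem \ref{squares}]
For the upper bound we may assume $f\ne0$. By \eqref{gamma}, $E_{m-1}^2\le4\gamma_m$. By \eqref{gamma} and Lemma \ref{blocks}, for each finite $k_j$,
\[
\sum_{k_j<m\le k_{j+1}}\gamma_m\le2\int_0^{E_{k_j}}\frac{dx}{x+\eta E_{k_j}/6}=2\ln\Bigl(1+\frac6\eta\Bigr).
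\]
Adding over at most $d$ blocks proves the first assertion.

For the lower bound, take the example of Lemma \ref{phases} with $s_j=\eps^{2j}$. Split $I_j$ into at most $\lceil\log_2(48/\eta)\rceil\le6\Lambda$ sets $I$, on each of which $E_{m-1}$ stays in an interval of the form $(s/2,s]$. By the Cauchy--Schwarz inequality and \eqref{stepsquare},
\[
\Bigl(\sum_{m\in I}\gamma_m\Bigr)^2\le4s^2|I|\le16\sum_{m\in I}E_{m-1}^2 .
\]
A second application of Cauchy--Schwarz, now over the sets $I$, gives
\[
\sum_{m\in I_j}E_{m-1}^2\ge\frac{(\Lambda/6)^2}{16\cdot6\Lambda}\ge\frac{\Lambda}{4000}.
\]
It remains to add over $j=1,\dots,d-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{waiting}]
\emph{Step 1: the upper bound.} We may assume $f\ne0$, and $m^*$ is finite by \eqref{contraction}. The constants below depend only on $\alpha$, $\theta$ and $\delta$. With the indices of Lemma \ref{blocks}, put $K_j:=1+\min\{k_j,m^*\}$, so that $K_1=1$ and $K_{d+1}=1+m^*$.

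Suppose that $k_j<m^*$. Then $E_{k_j}>\delta K_j^{-\alpha/2}$, and \eqref{contraction}, applied from $k_j$ up to $k=K_{j+1}-2$, gives
\[
\delta K_{j+1}^{-\alpha/2}<E_k\le\exp\Bigl(-\frac{\eta^2\delta^2(K_{j+1}-K_j-1)}{288K_j^{\alpha}}\Bigr).
\]
Hence $K_{j+1}\le C_1K_j^\alpha(1+\ln K_{j+1})$ for some $C_1\ge1$. This also holds if $k_j\ge m^*$, since then $K_{j+1}=K_j$. The numbers $L_j:=1+\ln K_j$ therefore satisfy
\[
L_{j+1}\le\alpha L_j+\ln L_{j+1}+C_2 .
\]
Using $\ln L\le L/2$, we first get $L_{j+1}\le2\alpha L_j+2C_2$, and so $\ln L_{j+1}\le C_3j$. Substituting this bound and dividing by $\alpha^{j+1}$, we find that $L_j/\alpha^j$ is bounded, because $\sum_jj\alpha^{-j}<\infty$. Taking $j=d+1$ proves the upper bound.

\medskip
\noindent\emph{Step 2: the lower bound.} Take the example of Lemma \ref{phases} with $s_j:=\eps^2s_{j-1}^\alpha$. As before, let $l_j'$ be the first $m$ with $E_m\le\eta s_j/8$, and put $l_0':=0$. By Cauchy--Schwarz and \eqref{stepsquare}, $(\Lambda/6)^2\le144s_j^2|I_j|$. Hence
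\[
l_j'\ge|I_j|\ge(72s_j)^{-2}\qquad(1\le j\le n).
\]
If $l_{j-1}'\le m<l_j'$, then $m+1\ge(72s_{j-1})^{-2}$, also when $j=1$. Therefore
\[
E_m>\frac{\eta\eps^2}{8}s_{j-1}^\alpha\ge\delta_0(m+1)^{-\alpha/2},\qquad\delta_0:=\frac{\eta\eps^2}{8\cdot72^\alpha}.
\]
For $\delta\le\delta_0$ this gives $m^*\ge l_n'\ge(72s_n)^{-2}$. Finally, $n=d-1$ and $72s_n\le(72\eps^2)^{\alpha^{n-1}}\le\exp(-\alpha^{d-2})$, which completes the proof.
\end{proof}

\end{document}
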